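# The Sparsity–Distortion Limit of Convexity-Preserving Regularization in Gaussian Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—A non-convex penalty can be designed so that the regularized least squares objective remains convex. This paper determines how much sparsity such penalties can gain when a white Gaussian signal of length $M$ is approximated in a Gaussian dictionary of $N=M^{\beta+o(1)}$ atoms, $\beta>1$. The penalty may be non-separable and may depend on the dictionary in any way. If it uses a fixed fraction $\gamma<1$ of the curvature of the data term, then the mean number of atoms needed for relative distortion $D$ is asymptotically $(1-\gamma)(1-\sqrt D)M$. The main result gives the exact trade-off as $\gamma\to1$, provided that $1-\gamma\geqslant M^{-1/2+\epsilon}$ and that the sparsity bound holds with probability at least $1-M^{-1/2}$. In this range the gain saturates: the best penalty needs $(1/D-1)M/(2\log(N/M))$ atoms, as does a single thresholding step. A known greedy method needs only $\log(1/D)$ in place of $1/D-1$. The limits are attained by explicit quadratic programs.**

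***Index Terms*—sparse approximation, convex function, non-separable regularization, rate-distortion theory, random dictionary**

## I. Introduction

Compression and denoising both call for approximating a signal $y\in\mathbb R^M$ by a few columns (atoms) of a wide matrix $A\in\mathbb R^{M\times N}$. A standard method is to minimize

$$F(x)=\tfrac12\|y-Ax\|_2^2+\psi(x),\tag{1}$$

where the penalty $\psi$ includes the regularization parameter. Selesnick and Farshchian [16] showed that a non-separable $\psi$ can be non-convex while $F$ is convex, even if $A^{\mathsf T}A$ is singular. Their penalty has a parameter $\gamma$ such that

$$\psi(x)+\tfrac{\gamma}{2}\|Ax\|_2^2\quad\text{is convex.}\tag{2}$$

The aim is to use fewer atoms than the $\ell_1$ norm does at the same approximation error. They closed by asking whether other non-separable penalties are more effective.

In this paper, we determine the best performance over *all* penalties satisfying (2), in the standard random model. The signal is white Gaussian, $A$ is a Gaussian matrix with $N=M^{\beta+o(1)}$ columns, $\beta>1$, and $M\to\infty$. The penalty is chosen after $A$ is known, and it need not be computable. Table I summarizes the results. The main result is Theorem 2, which also gives the exact transition between the second and third rows.

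**TABLE I.** Asymptotic number of atoms for a fixed relative distortion $0<D<1$.

| Method | Atoms | Source |
|---|---|---|
| Best convex penalty | $(1-\sqrt D)M$, on average | Theorem 1 |
| Best penalty with fixed $\gamma<1$ | $(1-\gamma)(1-\sqrt D)M$, on average | Theorem 1 |
| Best penalty with $1-\gamma\geqslant M^{-1/2+\epsilon}$ | $\dfrac{(1/D-1)M}{2\log(N/M)}$, with probability at least $1-M^{-1/2}$ | Theorem 2 |
| Greedy encoding | $\dfrac{\log(1/D)\,M}{2\log(N/M)}$ suffice | [21] |

Convexity-preserving penalties therefore improve on every convex penalty by an unbounded factor. However, in the stated range of $\gamma$, their distortion decays only in inverse proportion to the number of atoms, whereas that of greedy encoding decays exponentially.

The reason is the following. Each selected atom contributes a useful component along $y$ and an interference component orthogonal to $y$. A greedy method uses later atoms to cancel the interference of earlier ones. For a minimizer of (1), the Jacobian of the approximation with respect to $y$ is positive semidefinite and has mean trace $O(M)$. We show that such a Jacobian cannot produce the cancellation.

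### A. Related work

Convex objectives with non-convex penalties go back to Blake and Zisserman [2] and Nikolova [12]. The penalty of [16] was followed by the generalized minimax-concave (GMC) penalty [15] and its extensions [1], [9]. These papers give constructions, convexity conditions, and algorithms. They do not bound what the whole class can achieve.

For the model considered here, rate-distortion bounds appear in [7]. Venkataramanan, Sarkar, and Tatikonda [21] proved that a greedy encoder attains the Gaussian distortion-rate function. The closest work on penalized methods uses the replica method. Nakanishi-Ohno et al. [11] found a large gap between $\ell_0$ and $\ell_1$ regularization, and Sakata and Xu [14] studied a separable non-convex penalty and its stability. Both analyze particular penalties.

Limits for classes of *convex* penalties are known for the different problem of estimating a planted coefficient vector [4], [18]. Those penalties are not adapted to the realization of $A$, and such adaptation is the essential feature of (2).

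We use three known ideas: minimizers of (1) define subgradients of a convex function (see [8]), degrees of freedom can be computed by Gaussian integration by parts [17], [20], and the Gaussian divergence satisfies an isometry identity [13]. To our knowledge, their use in Section IV and the resulting trade-off are new.

### B. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. The number of non-zero entries of $x$ is $\|x\|_0$. The columns of $A$ are $a_i$, and $A_S$ comprises those indexed by $S$.

Throughout, $y\sim\mathcal N(0,I_M)$. Unless stated otherwise, expectations are over $y$ with $A$ fixed. We set

$$t=\sqrt{2\log(N/M)},\qquad u_i=\langle a_i,y\rangle,\qquad \sigma_i=\operatorname{sign}u_i,\qquad \partial_i=\langle a_i,\nabla_y\rangle .$$

A Lipschitz function is differentiable almost everywhere (a.e.), and its derivative vanishes a.e. on each level set [6]. For Lipschitz $f$ and bounded Lipschitz $w$, integration by parts gives

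$$\mathbb E\big[f\,(u_iw-\partial_iw)\big]=\mathbb E\big[w\,\partial_if\big].\tag{3}$$

We also use Gaussian concentration [10] and the following bound [5]. The singular values of an $n\times s$ standard Gaussian matrix, $s\leqslant n$, lie within $\sqrt s+r$ of $\sqrt n$ with probability at least $1-2e^{-r^2/2}$.

## II. Convexity-Preserving Penalties

**Definition 1.** *Let $0\leqslant\gamma<1$. A penalty $\psi\colon\mathbb R^N\to\mathbb R\cup\{+\infty\}$ is $\gamma$-admissible if it satisfies* (2) *and $F$ attains a finite minimum for every $y$.*

The penalties of [16] and [15] with parameter $\gamma<1$ are $\gamma$-admissible. Convex penalties correspond to $\gamma=0$, and the class grows with $\gamma$.

**Definition 2.** *A map $v\colon\mathbb R^M\to\mathbb R^M$ is an $L$-gradient if it is $L$-Lipschitz and is the gradient of a convex function. Its distortion and sparsity are*

$$D(v)=\frac1M\,\mathbb E\|y-v(y)\|^2,\qquad K(y)=\min\{\|x\|_0: Ax=v(y)\}.$$

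*We call $v$ $k$-sparse if $\mathbb P(K(y)>k)\leqslant M^{-1/2}$.*

**Lemma 1.** *Let $\hat x(y)$ be a global minimizer of* (1) *for each $y$, and let $v(y)=A\hat x(y)$.*

1) *For any penalty, if $v$ is $L$-Lipschitz, then $v$ is an $L$-gradient.*
2) *If $\psi$ is $\gamma$-admissible, then $v$ does not depend on the choice of minimizer, and it is an $L$-gradient with $L=1/(1-\gamma)$.*

*Proof.* The function $h(y)=\frac12\|y\|^2-\min_xF(x)$ is a supremum of affine functions of $y$, and $v(y)$ is a subgradient of $h$ at $y$. A convex function with a continuous selection of subgradients is differentiable. This proves 1).

Under (2), the function $F(x)-\|Ax\|^2/(2L)$ is convex. Hence $F(x)\geqslant F(\hat x)+\|A(x-\hat x)\|^2/(2L)$ for all $x$. Adding these inequalities for two signals $y,y'$ and their minimizers gives $\|v-v'\|^2\leqslant L\langle y-y',v-v'\rangle$. This proves 2). □

We refer to the distortion and sparsity of this map $v$ as those of the penalty. Note that $K(y)\leqslant\|\hat x(y)\|_0$, so lower bounds on $K$ apply to every minimizer.

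The Jacobian $H(y)$ of an $L$-gradient is a.e. symmetric, with $0\preccurlyeq H\preccurlyeq LI$. Integration by parts gives

$$\alpha:=\frac{\mathbb E\langle y,v\rangle}{M}=\frac{\mathbb E\operatorname{tr}H}{M},\qquad D(v)=(1-\alpha)^2+\frac{\mathbb E\|v-\alpha y\|^2}{M}.\tag{4}$$

**Lemma 2.** *For every $A$ and every $L$-gradient, $\mathbb EK\geqslant(1-\sqrt{D(v)})M/L$.*

*Proof.* On the set where $v$ lies in the range of $A_S$, the component of $v$ orthogonal to that range vanishes, and so does its derivative a.e. Hence $\operatorname{rank}H\leqslant K$ and $\operatorname{tr}H\leqslant LK$ a.e. By (4), $\alpha\geqslant1-\sqrt{D(v)}$. □

## III. Gaussian Dictionaries

A *Gaussian dictionary* has independent $\mathcal N(0,1/M)$ entries. We let $M\to\infty$ with

$$\frac{\log N}{\log M}\to\beta\in(1,\infty),\qquad \frac{k\log(N/M)}{M}\to R\in(0,\infty).\tag{5}$$

Thus $kt^2/M\to2R$, and $t^2$ is of order $\log N$. Such a dictionary is asymptotically a tight frame, since $(M/N)AA^{\mathsf T}-I\to0$ in norm, in probability. The letter $C$ denotes constants independent of $M$.

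**Property 1.** *The matrix $A$ has unit-norm columns and satisfies the following.*

1) *$|\langle a_i,a_j\rangle|\leqslant\mu:=Ct/\sqrt M$ for $i\neq j$.*
2) *$C^{-1}\|x\|\leqslant\|Ax\|\leqslant C\|x\|$ whenever $\|x\|_0\leqslant2k$.*
3) *For each $S$ with $|S|\leqslant k$, we have $(A_S^{\mathsf T}A_S)^{-1}-I=B_1+B_2$, where $\|B_1\|\leqslant C/t$ and $\|B_2\|_F\leqslant C$.*

Point 3 says that each of these Gram matrices is close to the identity apart from a few eigenvalues.

**Lemma 3.** *Under* (5)*, with probability $1-O(M^{-2})$, a Gaussian dictionary satisfies point 2, and it satisfies all of Property 1 after its columns are normalized.*

*Proof.* Gaussian and chi-square tail bounds give point 1 and show that all column norms are $1+O(t/\sqrt M)$.

Fix $S$ with $|S|\leqslant2k$. Let $\mathcal U$ be the set of $M\times|S|$ matrices whose singular values lie within $3\sqrt{k/M}$ of 1. Then $\mathbb P(A_S\in\mathcal U)\geqslant1/2$. By Gaussian concentration, the Frobenius distance from $A_S$ to $\mathcal U$ exceeds $r$ with probability at most $e^{-Mr^2/2}$. There are at most $e^{CM}$ sets $S$. Taking $r$ to be a large constant, we obtain simultaneously for all $S$

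$$A_S=U+E,\qquad\|U^{\mathsf T}U-I\|\leqslant C/t,\qquad\|E\|_F\leqslant C.\tag{6}$$

This gives the upper bound in point 2, with constant $C_0$ say.

For a fixed unit vector $x$, we have $\mathbb P(\|Ax\|\leqslant2s)\leqslant(2s\sqrt e)^M$. The $2k$-sparse unit vectors have a net of mesh $s/C_0$, formed support by support, with at most $e^{CM}(3C_0/s)^{2k}$ points. Since $k=o(M)$, a union bound with a small constant $s$ gives $\|Ax\|\geqslant s$ for all such vectors.

Normalizing the columns preserves (6) and point 2, up to constants. With $\Gamma=A_S^{\mathsf T}A_S$, point 3 follows from

$$\Gamma^{-1}-I=-\Gamma^{-1}(U^{\mathsf T}U-I)-\Gamma^{-1}(U^{\mathsf T}E+E^{\mathsf T}U+E^{\mathsf T}E).\qquad\square$$

We record two consequences of point 2. For $x\in\mathbb R^N$ and weights $p_i\geqslant0$,

$$\|x\|\leqslant C\Big(\|Ax\|+\frac{\|x\|_1}{\sqrt k}\Big),\qquad\Big\|\sum_ip_ia_ia_i^{\mathsf T}\Big\|\leqslant C\Big(\|p\|_\infty+\frac{\|p\|_1}{k}\Big).\tag{7}$$

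To obtain these, sort the entries by decreasing magnitude into blocks of size $k$. Then bound the entries of each block after the first by the mean magnitude of the preceding block.

## IV. Lower Bound

### A. The distortion function

**Definition 3.** *Let $Z$ be an exponential random variable with mean 1. For $R>0$ and $0<\kappa\leqslant\infty$, we define*

$$\Delta(R,\kappa)=\min_{c\geqslant0}\Big\{\big(1-\mathbb E\min(\kappa Z,c)\big)^2+\frac1{2R}\,\mathbb E\big[\min(\kappa Z,c)^2\big]\Big\}.\tag{8}$$

The derivative of the expression in braces is $\mathbb P(\kappa Z>c)\,[\,c/R-2+2\,\mathbb E\min(\kappa Z,c)\,]$, which changes sign once. From now on, $c$ denotes the minimizer and $\Phi=\min(\kappa Z,c)$. Then

$$c=2R(1-\mathbb E\Phi)>0.\tag{9}$$

By Jensen's inequality,

$$\frac1{1+2R}=\Delta(R,\infty)\leqslant\Delta(R,\kappa)\leqslant1.$$

By bounded convergence, $\Delta(R,\kappa)\to\Delta(R,\infty)$ as $\kappa\to\infty$.

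The remainder of this section proves the following.

**Proposition 1.** *Assume* (5) *and Property 1. Let $1\leqslant L\leqslant M^{1/2-\epsilon}$ for a fixed $\epsilon>0$, and let $Lk/M\to\kappa\in(0,\infty]$. Then, uniformly over all $k$-sparse $L$-gradients $v$,*

$$D(v)\geqslant\Delta(R,\kappa)-o(1).$$

We may assume $D(v)\leqslant1$. Then $\mathbb E\|v\|^2\leqslant4M$ and $0\leqslant\alpha\leqslant2$. All constants and error terms below are independent of $v$.

### B. The coefficients

Let $\Omega$ be the closed set on which $K(y)\leqslant k$ and $\|v(y)\|\leqslant3\sqrt M$. By Gaussian concentration, for large $M$,

$$\mathbb P(\Omega^c)\leqslant M^{-1/2}+e^{-M/(2L^2)}\leqslant2M^{-1/2}\leqslant2/L.\tag{10}$$

By point 2 of Property 1, each $y\in\Omega$ has a unique $x(y)$ with $\|x(y)\|_0\leqslant k$ and $Ax(y)=v(y)$. This map is $CL$-Lipschitz and bounded by $C\sqrt M$. We extend it to $\mathbb R^M$ with the same bounds, using Kirszbraun's theorem followed by projection onto a ball.

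The next lemma expresses the absence of cancellation. When $y$ moves along an active atom $a_i$, the inner product $\langle a_i,v\rangle$ changes at nearly the same rate as $x_i$, on average over the active atoms.

**Lemma 4.** *We have $\mathbb E\|\nabla x\|_F^2\leqslant CLM$ and*

$$\mathbb E\Big[\mathbf 1_\Omega\sum_{i:\,x_i\neq0}\big|\partial_ix_i-a_i^{\mathsf T}Ha_i\big|\Big]=o(M).\tag{11}$$

*Proof.* Consider the part of $\Omega$ on which $x$ has support $S$, and let $\Gamma=A_S^{\mathsf T}A_S$. Almost everywhere on this set, $\nabla x_i=0$ for $i\notin S$, and the Jacobian of $x_S$ is $\Gamma^{-1}A_S^{\mathsf T}H$. Hence

$$\|\nabla x\|_F^2\leqslant C\|H\|_F^2\leqslant CL\operatorname{tr}H.$$

Outside $\Omega$ we have $\|\nabla x\|_F^2\leqslant CL^2M$. The first claim follows from (4) and (10).

Let $Q=A_S^{\mathsf T}HA_S$. The differences in (11) are the diagonal entries of $(\Gamma^{-1}-I)Q$, so their absolute sum is at most the nuclear norm of this matrix. Since $Q\succcurlyeq0$, we have $\|Q\|_*=\operatorname{tr}Q$. By point 3 of Property 1,

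$$\|(\Gamma^{-1}-I)Q\|_*\leqslant\|B_1\|\operatorname{tr}Q+\|B_2\|_F\|Q\|_F\leqslant\frac Ct\operatorname{tr}H+C\sqrt{L\operatorname{tr}H}.$$

The expectation is at most $CM/t+C\sqrt{LM}=o(M)$. □

We now trim the coefficients, keeping the part that correlates with $y$. Fix $0<\eta<1/4$ and define

$$\rho(s)=\min\{1,(s/\eta-1)_+\},\qquad q(s)=\int_0^{\min(s,1/\eta)}\rho(r)\,\mathrm dr,$$

$$\xi_i(y)=t\,\rho\big(|u_i|/t\big)^2\,q\big(\sigma_ix_i/t\big).\tag{12}$$

The function $q$ vanishes for $s\leqslant\eta$ and has a Lipschitz square root. It satisfies $0\leqslant q'\leqslant1$ and $s-q(s)\leqslant2\eta+\eta s^2$.

Constants $C_\eta$ and terms $o(\cdot)$ may depend on $\eta$. Constants $C$ do not.

**Lemma 5.** *The functions $\xi_i$ have the following properties.*

1) *$0\leqslant\xi_i\leqslant\min(|x_i|,t/\eta)$, and $\xi_i=0$ if $|u_i|\leqslant\eta t$. Moreover, $\|\xi\|_0\leqslant C_\eta k$ everywhere, and $\|\xi\|_0\leqslant k$ on $\Omega$.*
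2) *$\sqrt{\xi_i}$ is Lipschitz, and $\sum_i\mathbb E\|\nabla\sqrt{\xi_i}\|^2\leqslant C_\eta LM$.*
3) *$\sum_i\mathbb E\,|u_i|\xi_i\geqslant(\alpha-C\eta)M-o(M)$.*
4) *$\sum_i\mathbb E\,(\sigma_i\partial_i\xi_i-a_i^{\mathsf T}Ha_i)_+=o(M)$.*

*Proof.* If $\xi_i>0$, then $|x_i|>\eta t$. Since $\|x\|^2\leqslant CM$, point 1 follows.

The jump of $\sigma_i$ lies inside a slab on which $\xi_i=0$. Hence $\sqrt{\xi_i}$ is Lipschitz, and a.e.

$$\|\nabla\sqrt{\xi_i}\|\leqslant C_\eta(1+\|\nabla x_i\|)\,\mathbf 1_{\xi_i>0}.$$

Point 2 now follows from Lemma 4.

For point 3, we consider separately $|u_i|\leqslant2\eta t$ and $|u_i|>2\eta t$, and obtain

$$u_ix_i-|u_i|\xi_i\leqslant2\eta t|x_i|+\|u\|_\infty\big(2\eta t\,\mathbf 1_{x_i\neq0}+\eta x_i^2/t\big).$$

On $\Omega$, we have $\sum_iu_ix_i=\langle y,v\rangle$, and the right side sums to at most $C\eta M(1+\|u\|_\infty/t)$. Also $\mathbb E\|u\|_\infty\leqslant\sqrt{2\log 2N}\leqslant Ct$. Finally, $\mathbb E[|\langle y,v\rangle|\mathbf 1_{\Omega^c}]=o(M)$ by Hölder's inequality and (10).

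For point 4, note that $a_i^{\mathsf T}Ha_i\geqslant0$. Hence indices with $\xi_i=0$ contribute nothing, a.e. For the others, the chain rule gives $\sigma_i\partial_i\xi_i\leqslant C_\eta+(\partial_ix_i)_+$. Therefore

$$(\sigma_i\partial_i\xi_i-a_i^{\mathsf T}Ha_i)_+\leqslant\big(C_\eta+|\partial_ix_i-a_i^{\mathsf T}Ha_i|\big)\mathbf 1_{\xi_i>0}.$$

By (11), the contribution of $\Omega$ is at most $C_\eta k+o(M)$. That of $\Omega^c$ is at most $C_\eta kL\,\mathbb P(\Omega^c)\leqslant2C_\eta k$. Both are $o(M)$. □

### C. The interference

We will show that the interference $v-\alpha y$ has at least the energy of $\xi$. To do so, we test it against a vector field $Az$ whose terms $z_ia_i$ are nearly orthogonal in mean square. We write $\sigma\xi$ for the vector with entries $\sigma_i\xi_i$.

**Lemma 6.** *There are Lipschitz functions $w_i$, with $0\leqslant w_i\leqslant C_\eta$ and $\sup_y\sum_iw_i=o(M)$, such that $z_i=u_iw_i-\partial_iw_i$ satisfies*

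$$\mathbb E\|z-\sigma\xi\|^2=o(M),\qquad\mathbb E\|Az\|^2\leqslant\mathbb E\|\xi\|^2+o(M).\tag{13}$$

*Proof.* For $s\geqslant0$, define

$$(T_{i,s}f)(y)=f(y+s\sigma_ia_i)\,e^{-s|u_i|-s^2/2}.$$

A change of variable in each of the half-spaces $\pm u_i>0$ shows that

$$\mathbb E\,T_{i,s}f\leqslant\mathbb Ef\qquad\text{for }f\geqslant0.\tag{14}$$

*Step 1: integration along an atom.* Let $\delta=t^{-1/2}$ and

$$W_i=\int_0^\delta T_{i,s}\xi_i\,\mathrm ds.$$

For large $M$, the integrand vanishes unless $|u_i|>\eta t/2$. Hence $0\leqslant W_i\leqslant2/\eta^2$.

Consider a half-line parallel to $a_i$, parametrized by $r=|u_i|$. On it,

$$W_i(r)=e^{r^2/2}\int_r^{r+\delta}\xi_i(s)e^{-s^2/2}\,\mathrm ds.$$

Differentiating gives

$$u_iW_i-\partial_iW_i=\sigma_i(\xi_i-T_{i,\delta}\xi_i).\tag{15}$$

By (14),

$$\sum_i\mathbb E(T_{i,\delta}\xi_i)^2\leqslant e^{-\delta\eta t/2}\,\mathbb E\|\xi\|^2=o(M).\tag{16}$$

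The function $\sqrt{W_i}$ is the $L^2[0,\delta]$ norm of $s\mapsto\sqrt{T_{i,s}\xi_i}$. It is therefore Lipschitz, and the Cauchy–Schwarz inequality gives, a.e.,

$$\|\nabla\sqrt{W_i}\|^2\leqslant\int_0^\delta T_{i,s}\big(2\|\nabla\sqrt{\xi_i}\|^2+\xi_i\big)\,\mathrm ds.$$

Set $J=\sum_i\|\nabla\sqrt{W_i}\|^2$ and $V=\sum_iW_i$. By (14) and Lemma 5,

$$\mathbb EJ\leqslant C_\eta LM,\qquad\mathbb EV\leqslant C_\eta\,\delta kt.\tag{17}$$

*Step 2: truncation.* Let

$$\Lambda=\sqrt\delta\,kt,\qquad\chi=\min(1,\Lambda/V),\qquad w_i=\chi W_i.$$

Then $\sum_iw_i\leqslant\Lambda$, and $k\leqslant\Lambda=o(M)$. The vector $(\sqrt{w_i})_i$ is the projection of $(\sqrt{W_i})_i$ onto the Euclidean ball of radius $\sqrt\Lambda$. Hence it is Lipschitz, and

$$\sum_i\|\nabla\sqrt{w_i}\|^2\leqslant J.\tag{18}$$

By (15),

$$z_i=\chi\sigma_i(\xi_i-T_{i,\delta}\xi_i)-W_i\,\partial_i\chi.$$

By (17), $\mathbb P(\chi<1)\leqslant C_\eta\sqrt\delta\to0$. Since $\|\xi\|^2\leqslant CM$ everywhere, it follows that $\mathbb E(1-\chi)^2\|\xi\|^2=o(M)$.

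On $\{V\leqslant\Lambda\}$, we have $\nabla\chi=0$ a.e. On $\{V>\Lambda\}$, we have $\|\nabla V\|^2\leqslant4VJ$, and so $\|\nabla\chi\|^2\leqslant4J/V$. On that set $V\geqslant k$, so (7) with $p_i=W_i^2$ gives

$$\sum_iW_i^2(\partial_i\chi)^2\leqslant C_\eta\frac Vk\|\nabla\chi\|^2\leqslant C_\eta\frac Jk.$$

The expectation is at most $C_\eta Lt^2=o(M)$. Together with (16), this proves the first part of (13).

*Step 3: near orthogonality.* For bounded Lipschitz $w_i$ and $w_j$,

$$\mathbb E\,z_iz_j=\langle a_i,a_j\rangle\,\mathbb E\,w_iw_j+\mathbb E\big[\partial_jw_i\,\partial_iw_j\big].$$

This is the isometry identity of the Gaussian divergence [13]. It follows from two integrations by parts for smooth functions, and by mollification in general. Hence

$$\mathbb E\|Az\|^2\leqslant\mathbb E\|z\|^2+\mu^2\Lambda^2+\mu\,\mathbb E\sum_{i,j}|\partial_jw_i|\,|\partial_iw_j|.\tag{19}$$

The second term is at most $C\delta M=o(M)$.

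For the third term, write $\partial_jw_i=2\sqrt{w_i}\,\partial_j\sqrt{w_i}$. Using the Cauchy–Schwarz inequality, (7), and (18),

$$\begin{aligned}\sum_{i,j}|\partial_jw_i||\partial_iw_j|&=4\sum_{i,j}\big|\sqrt{w_j}\,\partial_j\sqrt{w_i}\big|\,\big|\sqrt{w_i}\,\partial_i\sqrt{w_j}\big|\\&\leqslant4\sum_i\sum_jw_j\langle a_j,\nabla\sqrt{w_i}\rangle^2\;\leqslant\;C_\eta\frac\Lambda kJ.\end{aligned}$$

Thus the third term in (19) is at most $C_\eta t^2L\sqrt M$. This is $o(M)$ because $L\leqslant M^{1/2-\epsilon}$. Finally, $\mathbb E\|z\|^2=\mathbb E\|\xi\|^2+o(M)$ by Step 2. □

**Lemma 7.** *We have $\mathbb E\|v-\alpha y\|^2\geqslant\mathbb E\|\xi\|^2-o(M)$.*

*Proof.* We use (3), then point 4 of Lemma 5 and the bounds on $w$, then (3) for the Lipschitz functions $\sigma_i\xi_i$:

$$\begin{aligned}\mathbb E\langle v-\alpha y,Az\rangle&=\sum_i\mathbb E\big[w_i(a_i^{\mathsf T}Ha_i-\alpha)\big]\\&\geqslant\sum_i\mathbb E\big[w_i\,\partial_i(\sigma_i\xi_i)\big]-o(M)\\&=\mathbb E\langle z,\sigma\xi\rangle-o(M).\end{aligned}$$

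By (13), the last line equals $\mathbb E\|\xi\|^2-o(M)$. The claim follows from (13) and the inequality

$$\|v-\alpha y\|^2\geqslant2\langle v-\alpha y,Az\rangle-\|Az\|^2.\qquad\square$$

### D. Proof of Proposition 1

It remains to bound the energy of $\xi$ in terms of $\alpha$. The function that certifies this bound is the minimax-concave penalty [22],

$$\phi(s)=\int_0^s(1-r/c)_+\,\mathrm dr,\qquad s\geqslant0.$$

It satisfies $s-\phi(s)\leqslant s^2/(2c)$. Put

$$\nu=\mathbb E\phi(\Phi)=\mathbb E\Phi-\frac{\mathbb E\Phi^2}{2c}\geqslant0,\qquad\zeta_i=\frac{2R}t\,\xi_i.$$

We claim that

$$\frac1{kt}\sum_i\mathbb E\,|u_i|\zeta_i\leqslant\nu+\frac{\mathbb E\|\zeta\|^2}{2ck}+o(1).\tag{20}$$

We will use $0\leqslant\zeta_i\leqslant C_\eta$, $\mathbb E\|\zeta\|_0\leqslant(1+o(1))k$, and

$$\sum_i\mathbb E(|u_i|-t)_+\leqslant Ne^{-t^2/2}/t^2=M/t^2=o(kt).\tag{21}$$

If $\kappa=\infty$, then $\nu=c/2$. In this case, (20) follows from (21) and $\zeta_i\leqslant\zeta_i^2/(2c)+\nu\mathbf 1_{\zeta_i>0}$.

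If $\kappa<\infty$, define $g(s)=\mathbb E\phi(s+\kappa Z)-\nu$. Then $g(0)=0$ and $0\leqslant g'\leqslant1$. Integration by parts in $Z$ gives

$$\kappa g'(s)-g(s)=\nu-\phi(s).\tag{22}$$

We have $a_i^{\mathsf T}Ha_i\leqslant L$ and $2RL/t=(\kappa+o(1))t$. Hence (3) and point 4 of Lemma 5 give

$$\sum_i\mathbb E|u_i|g(\zeta_i)=\sum_i\mathbb E\big[g'(\zeta_i)\,\sigma_i\partial_i\zeta_i\big]\leqslant\kappa t\sum_i\mathbb E\big[g'(\zeta_i)\mathbf 1_{\zeta_i>0}\big]+o(kt).$$

Since $0\leqslant\zeta_i-g(\zeta_i)\leqslant C_\eta$, the bound (21) gives

$$\sum_i\mathbb E|u_i|\big(\zeta_i-g(\zeta_i)\big)\leqslant t\sum_i\mathbb E\big(\zeta_i-g(\zeta_i)\big)+o(kt).$$

Adding these two inequalities, and using (22) and $s-\phi(s)\leqslant s^2/(2c)$, proves (20).

By point 3 of Lemma 5, the left side of (20) is at least $\alpha-C\eta-o(1)$. Also, $\mathbb E\|\xi\|^2/M=\mathbb E\|\zeta\|^2/(2Rk)+o(1)$. Combining (4), Lemma 7, and (20), we obtain

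$$D(v)\geqslant(1-\alpha)^2+\frac cR(\alpha-\nu)-C\eta-o(1).$$

By (9), the quadratic in $\alpha$ is smallest at $\alpha=\mathbb E\Phi$. Its value there is

$$(1-\mathbb E\Phi)^2+\frac{\mathbb E\Phi^2}{2R}=\Delta(R,\kappa).$$

Let $M\to\infty$ and then $\eta\to0$. □

## V. Sparse Regularization

We now give penalties that attain the lower bounds. In this section, $A$ is a Gaussian dictionary whose columns are not normalized. The estimates in the proofs are over $A$ and $y$ jointly.

Given $y$, the $u_i$ are independent $\mathcal N(0,\|y\|^2/M)$ variables, and

$$a_i=\frac{u_i}{\|y\|^2}\,y+b_i.\tag{23}$$

The $b_i$ are independent Gaussian vectors in $y^\perp$ with variance $1/M$ per coordinate, and they are independent of $u$. We have $\|y\|^2/M=1+O(t/\sqrt M)$ except with probability $O(M^{-2})$. On this event, the tails of $u_i$ at levels $O(t)$ agree with standard Gaussian tails up to a factor $1+o(1)$.

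### A. Fixed degree of non-convexity

**Theorem 1.** *Fix $0\leqslant\gamma<1$ and $0<D<1$.*

1) *For every $A$, every $\gamma$-admissible penalty with distortion at most $D$ has $\mathbb EK\geqslant(1-\gamma)(1-\sqrt D)M$.*
2) *Let $A$ be a Gaussian dictionary with $\log N/\log M\to\beta\in(1,\infty)$. Let $\theta=1-(1-\gamma)(1-\sqrt D)$ and*
$$\psi(x)=\theta t\|x\|_1-\tfrac\gamma2\|Ax\|^2.$$
*Then, in probability over $A$, the distortion tends to $D$ and $\mathbb E\|\hat x\|_0/M$ tends to $(1-\gamma)(1-\sqrt D)$.*

*Proof.* Point 1 follows from Lemmas 1 and 2.

For point 2, a change of scale shows that $\hat x=x'/(1-\gamma)$, where $x'$ is the lasso solution with parameter $\theta t$. Let $v'=Ax'$. The optimality conditions give

$$\|A^{\mathsf T}(y-v')\|_\infty\leqslant\theta t,\qquad\langle y-v',v'\rangle=\theta t\|x'\|_1.\tag{24}$$

The following estimates hold in probability. By (24), $\|v'\|\leqslant\|y\|$ and $\|x'\|_1=O(M/t)$. By (7) with $k=\lceil M/t^2\rceil$, it follows that $\|x'\|=O(\sqrt M)$. Since $\sum_i(|u_i|-t)_+^2=o(M)$, we get $\langle y,v'\rangle\leqslant t\|x'\|_1+o(M)$. With (24), this gives

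$$\|v'\|^2\leqslant(1-\theta)\langle y,v'\rangle+o(M).\tag{25}$$

The set $I=\{i:|u_i|>t\}$ has size of order $M/t$. Let $x^\circ_i=\sigma_iM/(t|I|)$ on $I$, and $x_i^\circ=0$ elsewhere. Then

$$\|x^\circ\|_1=M/t,\qquad\|x^\circ\|^2=o(M),\qquad\langle u,x^\circ\rangle=M+o(M).$$

By (23), $\|Ax^\circ-y\|=o(\sqrt M)$. Testing the first condition in (24) against $x^\circ$ gives $\langle y,v'\rangle\geqslant(1-\theta)M-o(M)$. Together with (25), this yields

$$\|v'-(1-\theta)y\|^2=o(M).$$

Since $\|v'\|\leqslant\|y\|$, the same holds in mean. This gives the distortion.

For a Gaussian dictionary, the lasso solution is almost surely unique and has linearly independent active columns [19]. The degrees-of-freedom formula [20] then reads $\mathbb E\|x'\|_0=\mathbb E\langle y,v'\rangle$, and the right side is $(1-\theta)M+o(M)$. □

### B. An optimal penalty as $\gamma\to1$

When $k$ is of order $M/\log M$, it also becomes necessary to limit the amplitudes. We use

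$$\psi(x)=\begin{cases}\lambda\|x\|_1-\frac\gamma2\|Ax\|^2,&\|x\|_\infty\leqslant\bar x\\+\infty,&\text{otherwise.}\end{cases}\tag{26}$$

This penalty is $\gamma$-admissible, and minimizing $F$ is a convex quadratic program.

**Proposition 2.** *Assume* (5)*. Let $L=1/(1-\gamma)$ satisfy $Lk/M\to\kappa\in(0,\infty)$, and fix $0<p<1$. Define $\tau$ by $N\,\mathbb P(|\mathcal N(0,1)|>\tau)=pk$, and set*

$$\alpha_0=p\,\mathbb E\Phi,\qquad\lambda=(1-\alpha_0/L)\,\tau,\qquad\bar x=\frac{ct}{2R}.$$

*With probability tending to one over the Gaussian dictionary $A$, the penalty* (26) *has distortion*

$$(1-p\,\mathbb E\Phi)^2+\frac{p\,\mathbb E\Phi^2}{2R}+o(1),\tag{27}$$

*and, outside a set of $y$ of probability at most $1/M$, all its minimizers have at most $k$ non-zero entries.*

*Proof.* Each estimate below holds outside an event of joint probability $O(M^{-2})$. We compare a minimizer $\hat x$ with the thresholded vector

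$$x^0_i=\sigma_i\min\{(L-\alpha_0)(|u_i|-\tau)_+,\ \bar x\}.\tag{28}$$

*Step 1: the thresholded vector.* We have $\tau/t\to1$. Given $|u_i|>\tau$, the overshoot $t(|u_i|-\tau)$ converges in law to $Z$. Hence $2R|x_i^0|/t$ converges in law to $\Phi$. Also $\|u\|_\infty\leqslant Ct$. Bernstein's inequality then gives, for each fixed real $s$,

$$\#\{i:|u_i|>\tau-s/t\}=(pe^s+o(1))k,\tag{29}$$

and

$$\langle u,x^0\rangle=(\alpha_0+o(1))M,\qquad\|x^0\|^2=\Big(\frac{p\,\mathbb E\Phi^2}{2R}+o(1)\Big)M.$$

By (23), $Ax^0=\hat\alpha y+\sum_jx_j^0b_j$, where $\hat\alpha=\alpha_0+o(1)$. Define $e=A^{\mathsf T}Ax^0-x^0-\alpha_0u$. Then

$$e_i=(\hat\alpha-\alpha_0)u_i+(\|b_i\|^2-1)x_i^0+\Big\langle b_i,\sum_{j\neq i}x_j^0b_j\Big\rangle.$$

The last term is conditionally Gaussian with variance $O(1)$. Hence $\|e\|_\infty\leqslant Ct$. Since $L$ is of order $t^2$, we have $\|e\|_\infty/L\leqslant C_1/t$ for a constant $C_1$.

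Let $T=\{i:|u_i|>\tau-2C_1/t\}$. This set contains the support of $x^0$, has size $O(k)$, and does not depend on the $b_i$. The matrix $B_T$ with columns $b_i$, $i\in T$, therefore satisfies $\|B_T^{\mathsf T}B_T-I\|\leqslant C/t$. It follows that $\|y-Ax^0\|^2/M$ is given by (27), and that

$$\|e_T\|=\big\|(\hat\alpha-\alpha_0)u_T+(B_T^{\mathsf T}B_T-I)x_T^0\big\|=o(\sqrt M).\tag{30}$$

*Step 2: the minimizer.* Let $G(x)$ equal $\lambda\|x\|_1$ for $\|x\|_\infty\leqslant\bar x$, and $+\infty$ otherwise. The optimality condition for $\hat x$ is

$$u-A^{\mathsf T}A\hat x/L\in\partial G(\hat x).\tag{31}$$

By (28), we have $(1-\alpha_0/L)u-x^0/L\in\partial G(x^0)$. For $i\notin T$, the $i$th entry of this vector has magnitude at most $\lambda-C_1/t$. It thus remains a subgradient when $e_i/L$ is subtracted from each such entry. Extending $e_T$ by zero, we obtain

$$u-A^{\mathsf T}Ax^0/L+e_T/L\in\partial G(x^0).$$

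Let $d=\hat x-x^0$. The monotonicity of $\partial G$ and (30) give

$$\|Ad\|^2\leqslant-\langle e_T,d\rangle\leqslant2\bar x\sqrt{|T|}\,\|e_T\|=o(M).\tag{32}$$

Hence $\|y-A\hat x\|^2/M$ is also given by (27).

*Step 3: sparsity.* Fix $s>0$ with $pe^s<1$. Suppose that $\hat x_i\neq0$ and $|u_i|\leqslant\tau-s/t$. Then $x_i^0=0$, and (31) implies

$$|e_i|+|\langle a_i,Ad\rangle|\geqslant(L-\alpha_0)(\tau-|u_i|).$$

Hence, for a constant $c'>0$, one of the following holds:

- $i\in T$ and $|e_i|\geqslant c't$. By (30), there are $o(k)$ such indices.
- $|\langle a_i,Ad\rangle|\geqslant c't$. By Lemma 3 and (32), the sum of $\langle a_i,Ad\rangle^2$ over any $k$ indices is $o(M)$. So there are $o(k)$ such indices.

By (29), $\|\hat x\|_0\leqslant(pe^s+o(1))k\leqslant k$.

*Step 4: fixing the dictionary.* By Markov's inequality, for $A$ outside a set of probability $O(1/M)$, these estimates fail with conditional probability at most $1/M$. Since $v(0)=0$, we always have $\|y-v\|\leqslant(1+L)\|y\|$, where $L=O(\log M)$. The failure event therefore contributes $o(1)$ to the distortion. □

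### C. The sparsity–distortion limit

**Theorem 2.** *Let $A$ be a Gaussian dictionary, and assume* (5)*. Let $\gamma=\gamma_M\in[0,1)$ satisfy, for a fixed $0<\epsilon<1/2$,*

$$1-\gamma\geqslant M^{-1/2+\epsilon},\qquad\frac{k}{(1-\gamma)M}\to\kappa\in(0,\infty].$$

*Then, for each $\omega>0$, the following hold with probability tending to one over $A$.*

1) *Every $\gamma$-admissible penalty that is $k$-sparse in the sense of Definition 2 has distortion at least $\Delta(R,\kappa)-\omega$.*
2) *Some $k$-sparse, $\gamma$-admissible penalty of the form* (26) *has distortion at most $\Delta(R,\kappa)+\omega$. When $\kappa=\infty$, the parameter used in* (26) *is smaller than $\gamma$.*

*In particular, the smallest limiting distortion over this range of $\gamma$ is $1/(1+2R)$.*

*Proof.* Normalizing the columns of $A$ does not change $K(y)$. Hence point 1 follows from Lemma 1, Lemma 3, and Proposition 1.

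If $\kappa<\infty$, point 2 follows from Proposition 2 with $p$ close to 1.

If $\kappa=\infty$, choose a finite $\kappa'$ with $\Delta(R,\kappa')<\Delta(R,\infty)+\omega/2$. Apply Proposition 2 with $\gamma'=1-k/(\kappa'M)$. For large $M$ we have $\gamma'<\gamma$, so the resulting penalty is $\gamma$-admissible. □

By point 1 of Lemma 1, the lower bound also constrains non-convex objective functions.

**Corollary 1.** *Let $A$ be a Gaussian dictionary, assume* (5)*, and fix $\omega>0$ and $0<\epsilon<1/2$. With probability tending to one, the following holds for every penalty and every choice of global minimizers $\hat x(y)$ of* (1)*. If $v=A\hat x$ is $k$-sparse and $D(v)\leqslant1/(1+2R)-\omega$, then $v$ is not $M^{1/2-\epsilon}$-Lipschitz.*

### D. Remarks

*Some restriction on $\gamma$ is necessary.* Let $P_S$ be the orthogonal projection onto the range of $A_S$, and let $h(y)=\max_{|S|\leqslant k}\frac12\|P_Sy\|^2$. With $h^*$ the convex conjugate, the penalty $h^*(Ax)-\frac12\|Ax\|^2$ satisfies (2) with $\gamma=1$. Its minimizers are the $x$ with $Ax\in\partial h(y)$, and they include the best $k$-term approximation. This is a convex-envelope construction in the spirit of [3]. The range $0<1-\gamma\leqslant M^{-1/2+o(1)}$ is not settled here.

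*Stability alone does not explain the limit.* Split the dictionary into two halves. Apply (26) with $k/2$ atoms from the first half, and then apply it to the normalized residual with $k/2$ atoms from the second half. Steps 1–3 of Proposition 2 use only the norm of the signal and its independence from the dictionary, so they apply to both stages. The relative squared error can thus be brought arbitrarily close to $(1+R)^{-2}<(1+2R)^{-1}$. If the divisor in the normalization is kept above a small multiple of $\sqrt M$, the resulting map is $O(\log^2M)$-Lipschitz. Two convex problems solved in sequence therefore outperform every single problem covered by Theorem 2.

*The optimal penalties are specific to this task.* They can take negative values, and we do not claim that they are well formed in the sense of [16]. The lower bounds apply to well-formed penalties as a special case.

## VI. Numerical Examples

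For finite $\kappa$, equation (9) gives a parametric form of the limit. Let $b>0$ solve $\kappa b=2R\,(1-\kappa+\kappa e^{-b})$. Then

$$\Delta(R,\kappa)=\Big(\frac{\kappa b}{2R}\Big)^2+\frac{\kappa^2}R\big(1-(1+b)e^{-b}\big).$$

Table II evaluates this formula at $R=1$. Most of the available gain is obtained once $1-\gamma$ is comparable to $k/M$.

**TABLE II.** Limiting distortion at $R=1$.

| $\kappa=1/2$ | $\kappa=1$ | $\kappa=2$ | $\kappa=\infty$ | Greedy, $e^{-2R}$ [21] |
|---|---|---|---|---|
| 0.470 | 0.392 | 0.360 | 0.333 | 0.135 |

For $D=0.01$, the best penalty covered by Theorem 2 requires $R=49.5$, whereas $R\approx2.3$ suffices for greedy encoding. These figures are limits. The error terms in the proofs decrease only with $\log M$, so the figures are not predictions for moderate signal lengths.

## VII. Conclusion

This paper has determined what convexity-preserving regularization can achieve in the sparse approximation of a white Gaussian signal by a polynomially redundant Gaussian dictionary. For fixed $\gamma$, the best penalty reduces the mean number of atoms by exactly the factor $1-\gamma$, asymptotically. As $\gamma\to1$ with $1-\gamma\geqslant M^{-1/2+\epsilon}$, the optimal distortion is $\Delta(R,\kappa)$, which is never below $1/(1+2R)$. In this range, no choice of non-separable penalty closes the gap to greedy approximation.

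The exact trade-off for smaller convexity margins, and for dictionaries of bounded redundancy, remains open.
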